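\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cDM}{{}_{\rm c}D^\alpha_-}
\newcommand{\cDP}{{}_{\rm c}D^\alpha_+}
\newcommand{\DP}{D^\alpha_+}
\newcommand{\IM}{I^\alpha_-}
\newcommand{\IP}{I^\alpha_+}
\newcommand{\Sa}{\mathcal{S}^\alpha(\Lambda)}

\begin{document}

\title[Unique continuation for fractional Pontryagin's systems]{Unique continuation for Lipschitz fractional Pontryagin's systems. A nearly sharp bound on the number of meetings of two extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fractional Pontryagin's system of order $0<\alpha<1$ couples a left and a right derivative, and a solution is not determined by its value at one time. We prove a substitute for the uniqueness part of the Cauchy--Lipschitz theorem. Assume that, once the control is eliminated, the system is $\Lambda$-Lipschitz in the state and adjoint variables, and let $\theta=\Lambda^{1/\alpha}(b-a)$, where $[a,b]$ is the time interval. Then two distinct solutions meet in the phase space at most $C(1+\theta)\log(2+\theta)$ times, counted with multiplicity, and each contact has an integer order at most $C(1+\theta)$. Their distance on any subinterval controls their distance on $[a,b]$. The constant $C$ depends only on $\alpha$, and no regularity in time is required.

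Two optimal controls of a smooth linear-quadratic problem show that the bound on the order is sharp up to the constant, and that the count is sharp up to the logarithm. The results apply in particular to all Lipschitz systems of Caputo equations of order $\alpha$. For mechanical Lagrangians with a Lipschitz force, we also count the crossings of two extremal state trajectories issued from the same point.
\end{abstract}

\maketitle

\section*{Introduction}

In classical optimal control, the extremals of a regular problem are the integral curves of a Hamiltonian vector field. By the Cauchy--Lipschitz theorem, two of them never meet in the phase space. Shooting methods, fields of extremals and the theory of conjugate points all rest on this fact.

Optimal control problems governed by a Caputo derivative also have a Pontryagin's system, see \cite{Ag,FT,Bo,BB}. The state equation contains a left derivative and the adjoint equation contains a right one. In \cite{Bo}, Bourdin derives this system from fractional versions of the Cauchy--Lipschitz theorem and of Gronwall's lemma. These tools apply to each of the two equations when the control is given. They do not apply to the coupled system, in which every instant depends on both the past and the future. Bourdin identifies this coupling as the obstacle to solving even a linear-quadratic example \cite[Section 4.2]{Bo}, and he turns to conservation laws in order to learn something about the phase portrait. A more basic question about this portrait remains: \emph{how much can two distinct fractional extremals have in common?}

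The question already arises for a single Caputo system. Two solutions of a scalar Lipschitz equation never meet, see Diethelm and Ford \cite{DF} and Cong and Tuan \cite{CT}. However, it is shown in \cite{CT} that they can meet in higher dimension. To our knowledge, no bound on the number of meetings is available for general Lipschitz systems, nor even a proof that this number is finite. For fractional Schr\"odinger operators, strong unique continuation has been proved under various assumptions by Fall and Felli \cite{FF}, R\"uland \cite{Ru} and Prasad \cite{Pr}. These theorems concern a symmetric operator and the vanishing of a solution at one point.

In this paper we answer the question for Lipschitz systems which mix left and right derivatives. The difference of two solutions behaves much like a polynomial of degree $C(1+\theta)$, where $\theta=\Lambda^{1/\alpha}(b-a)$ and $\Lambda$ is the Lipschitz constant. Its zeros have integer orders bounded by this degree, and it obeys the corresponding growth estimate. Its total number of zeros exceeds this degree by at most a logarithmic factor (Theorem \ref{main}). Consequently, a solution is determined by its values at any sufficiently large finite set of times, however these times are placed. We also obtain:
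\begin{itemize}
\item an example showing that the linear dependence on $\theta$ cannot be improved, even for two optimal controls of the same smooth problem (Theorem \ref{sharp});
\item a Sturm type bound for the fractional Euler--Lagrange equation of a mechanical Lagrangian, which involves the state variable only (Theorem \ref{EL});
\item the finiteness of the set of zeros of a nontrivial adjoint variable in problems of Mayer type (Corollary \ref{adjoint}).
\end{itemize}
We do not know whether the logarithmic factor is necessary.

The proof uses several known ideas. The local expansion at a zero follows the scheme of Hartman and Wintner \cite{HW}. Carleman inequalities obtained by subtracting a Taylor polynomial from a kernel go back to Sawyer \cite{Sa} and to Jerison and Kenig \cite{JK}, and they are used in \cite{Pr}. Carleman weights with many singular points were used by Donnelly and Fefferman \cite{DoF} for the Laplacian on surfaces. We add two ingredients. The first is a Carleman inequality for one-sided fractional integrals which is uniform over all weights $1/\omega$, where $\omega$ is a polynomial with real roots. This inequality is weak near the critical points of $\omega$. The second ingredient is an induction on dyadic scales which overcomes this weakness by moving the critical points.

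Section \ref{s1} fixes the framework and Section \ref{s2} states the results. Section \ref{s3} is devoted to the Carleman inequality and Section \ref{s4} to the counting argument. The applications are proved in Section \ref{s5} and the example is built in Section \ref{s6}. Three technical lemmas are proved in Appendix \ref{app}.

\section{Definitions and notations}\label{s1}

Throughout the paper, $a<b$ and $0<\alpha<1$. We write $|\cdot|$ for Euclidean norms and the associated operator norms, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms of $L^2(a,b)$, $L^\infty(a,b)$.

\subsection{Fractional operators}
The left and right Riemann--Liouville integrals are
\[
\IM g(t)=\frac1{\Gamma(\alpha)}\int_a^t(t-s)^{\alpha-1}g(s)\,ds,\qquad
\IP g(t)=\frac1{\Gamma(\alpha)}\int_t^b(s-t)^{\alpha-1}g(s)\,ds .
\]
They are adjoint to each other. If $g$ is bounded, both are $\alpha$-H\"older continuous, with constant at most $2\|g\|_\infty/\Gamma(1+\alpha)$. Equations with Caputo derivatives are understood in integral form: $\cDM q=g$ means $q=q(a)+\IM g$, and $\cDP p=h$ means $p=p(b)+\IP h$. When $p(b)=0$, $\cDP p$ is the Riemann--Liouville derivative $\DP p$. For continuous right-hand sides, this agrees with the usual definitions, see \cite[Section 1]{Bo}.

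\subsection{Fractional Pontryagin's systems}\label{s12}
Let $f(x,v,t)$ and $L(x,v,t)$ be of class $C^2$, with $x\in\R^d$ and $v\in\R^m$. Consider the cost $\int_a^bL(q,u,t)\,dt$ under the constraint $\cDM q=f(q,u,t)$, $q(a)=A$. With $H(x,v,w,t)=L(x,v,t)+w\cdot f(x,v,t)$, the associated fractional Pontryagin's system is
\begin{equation}\tag{PS$^\alpha$}\label{PS}
\left\{\begin{array}{l}
\cDM q=\partial_wH(q,u,p,t),\qquad \DP p=\partial_xH(q,u,p,t),\\[3pt]
\partial_vH(q,u,p,t)=0,\qquad (q(a),p(b))=(A,0).
\end{array}\right.
\end{equation}
Its continuous solutions are called \emph{extremals}. Two extremals \emph{meet} at time $t$ if they have the same value of $(q(t),p(t))$. When the third equation determines $u$ as a function of $(q,p,t)$, one obtains a system of the form
\begin{equation}\tag{S$^\alpha$}\label{S}
\cDM q=F_1(q,p,t),\qquad \cDP p=F_2(q,p,t).
\end{equation}
We only use the following property of the difference of two solutions.

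\begin{definition}
Let $\Lambda>0$. The class $\Sa$ consists of the continuous functions $z=(q,p):[a,b]\to\R^d\times\R^{d'}$ such that $\cDM q=g$ and $\cDP p=h$, where $g,h$ are measurable and
\[
|(g(t),h(t))|\le\Lambda|z(t)|\quad\text{for almost every }t .
\]
No boundary condition is imposed, and $d'=0$ is allowed.
\end{definition}

If $F=(F_1,F_2)$ is $\Lambda$-Lipschitz in $(q,p)$, uniformly in $t$, then the difference of two continuous solutions of \eqref{S} belongs to $\Sa$.

\section{Main results}\label{s2}

\subsection{Uniqueness for systems with left and right derivatives}

\begin{theorem}\label{main}
There exists $C_\alpha$, depending only on $\alpha$, with the following property. Let $z\in\Sa$ be not identically zero and let $\theta=\Lambda^{1/\alpha}(b-a)$.
\begin{enumerate}
\item[(i)] For every $t_0\in[a,b]$, there are an integer $n(t_0)$ with $0\le n(t_0)\le C_\alpha(1+\theta)$ and a vector $c\neq0$ such that
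\[
z(t)=(t-t_0)^{n(t_0)}\big(c+o(1)\big)\qquad(t\to t_0).
\]
\item[(ii)] The zeros of $z$ are finite in number, and
\[
\sum_{t_0\in[a,b]}n(t_0)\le C_\alpha(1+\theta)\log(2+\theta).
\]
\item[(iii)] For every closed interval $J\subset[a,b]$ of length $|J|>0$,
\[
\|z\|_\infty\le\Big(\frac{2(b-a)}{|J|}\Big)^{C_\alpha(1+\theta)}\max_J|z| .
\]
\end{enumerate}
\end{theorem}

The orders in (i) are integers although $z$ is in general only H\"older continuous. The endpoints are included: two solutions with a contact of order greater than $C_\alpha(1+\theta)$ at the initial time are equal. Assertion (iii) plays the role of Gronwall's lemma.

\begin{corollary}\label{CL}
{\rm (a)} Let $t_1,\dots,t_N\in[a,b]$ be distinct, with $N>C_\alpha(1+\theta)\log(2+\theta)$. There is a constant $K$, depending only on $\alpha,\Lambda,a,b$, the dimensions and the $t_i$, such that any two continuous solutions $z_1,z_2$ of a $\Lambda$-Lipschitz system \eqref{S} satisfy
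\[
\|z_1-z_2\|_\infty\le K\max_{i}|z_1(t_i)-z_2(t_i)| .
\]
{\rm (b)} Consider two distinct extremals, possibly with different initial states. Assume that $\partial_v^2H$ is positive definite on $\mathcal K\times[a,b]$, where $\mathcal K$ is a compact convex set containing the values of both. Then they meet at finitely many times, each time with a finite order of contact.
\end{corollary}

\begin{theorem}\label{sharp}
There exists $C'_\alpha$ such that, for every $n\ge1$, there is a linear-quadratic problem with $d=3$, $m=1$, smooth time-dependent coefficients and $\partial_v^2H=1$, with the following properties. Its system \eqref{S} is $\Lambda$-Lipschitz with $\Lambda^{1/\alpha}(b-a)\le C'_\alpha n$. It has two distinct optimal controls, whose extremals have a contact of order $n$ at $t=b$. The same statement holds with this contact replaced by meetings at $n$ distinct times.
\end{theorem}

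Thus the bound in (i) and the exponent in (iii) are optimal up to the value of $C_\alpha$, and (ii) is optimal up to the logarithm.

\subsection{Remark 1: the classical case and Caputo systems}
For $\alpha=1$, distinct solutions of a Lipschitz system never meet. Theorem \ref{sharp} shows that, for each $\alpha<1$, no bound independent of $\theta$ holds.

With $d'=0$, Theorem \ref{main} applies to $\cDM q=F(q,t)$, where $F$ is $\Lambda$-Lipschitz in $q$. In any dimension, two solutions with different initial values therefore intersect at most $C_\alpha(1+\theta)\log(2+\theta)$ times. This bounds the phenomenon found in \cite{CT}.

\subsection{Remark 2: the fractional Euler--Lagrange equation}
In general the state alone does not determine an extremal. In the example of Section \ref{s6}, the two state trajectories even coincide near $t=a$. The situation is better when $f(x,v,t)=v$ and $L(x,v,t)=\frac12|v|^2+U(x,t)$. Then \eqref{PS} reduces to the Euler--Lagrange equation $\DP\,\cDM q+\nabla_xU(q,t)=0$ with its natural boundary condition at $b$, that is,
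\begin{equation}\tag{EL$^\alpha$}\label{eEL}
q=A-\IM\IP\big(\nabla_xU(q,\cdot)\big).
\end{equation}

\begin{theorem}\label{EL}
Assume that $\nabla_xU$ is measurable in $t$ and $\Lambda$-Lipschitz in $x$, and that $\nabla_xU(0,\cdot)$ is bounded. Let $\theta=\Lambda^{1/(2\alpha)}(b-a)$. If $q_1\ne q_2$ are continuous solutions of \eqref{eEL} with the same $A$, then every zero of $q_1-q_2$ in $(a,b]$ has a finite integer order. The sum of these orders is at most $C(1+\theta)\log(2+\theta)$, where $C$ depends only on $\alpha$.
\end{theorem}

\subsection{Remark 3: zeros of the adjoint variable}
For a cost of Mayer type, the adjoint equation of the fractional maximum principle \cite{BB} has the form
\begin{equation}\label{mayer}
p(t)=\frac{(b-t)^{\alpha-1}}{\Gamma(\alpha)}\,\xi+\IP(B^Tp)(t),
\end{equation}
where $B=\partial_xf$ along the trajectory. The maximum condition says nothing at the times where $p$ vanishes. When $\alpha=1$ and $\xi\ne0$, there are no such times.

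\begin{corollary}\label{adjoint}
Let $B$ be measurable and bounded, and let $\xi\ne0$. Let $p$ solve \eqref{mayer}, with $(b-t)^{1-\alpha}p$ continuous on $[a,b]$. Then $p$ has finitely many zeros in $[a,b)$.
\end{corollary}

\section{A Carleman inequality with polynomial weights}\label{s3}

\subsection{A class of kernels}
Let $\Sigma=\{\zeta\in\C\setminus\{0\}:|\arg\zeta|\le3\pi/4\}$. Complex powers are principal ones.

\begin{definition}
Let $0<\beta<2$. A \emph{kernel of order $\beta$} is a matrix-valued function $k(t,s)$, defined for $s\in(a,b)$ and real $t\ne s$, which equals $k_+(t,s)$ for $t>s$ and $k_-(t,s)$ for $t<s$. Here $k_\pm(\zeta,s)$ is jointly continuous, is holomorphic in $\zeta$ near $s\pm\Sigma$, and for some constant $C_0$ satisfies
\begin{align}
|k_\pm(\zeta,s)|&\le C_0|\zeta-s|^{\alpha-1}&&\text{on }s\pm\Sigma,\tag{K1}\label{K1}\\
|k_+(\zeta,s)-k_-(\zeta,s)|&\le|\zeta-s|^{\beta-1}&&\text{on }(s+\Sigma)\cap(s-\Sigma).\tag{K2}\label{K2}
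\end{align}
\end{definition}

By Cauchy's estimates, for real $t\neq s$,
\begin{equation}\label{der}
|\partial_t^jk(t,s)|\le C_j|t-s|^{\alpha-1-j}.
\end{equation}
We study continuous functions $z$ on $[a,b]$ such that
\begin{equation}\tag{E}\label{E}
z(t)=\Phi(t)+\int_a^bk(t,s)G(s)\,ds,\qquad |G|\le\Lambda|z|\ \text{ almost everywhere},
\end{equation}
with $G$ measurable. The function $\Phi$ is then bounded.

Every $z\in\Sa$ satisfies \eqref{E} with the constant $\Phi=(q(a),p(b))$, with $G=(g,h)$, and with
\begin{equation}\label{kH}
k_+=\frac{(\zeta-s)^{\alpha-1}}{\Gamma(\alpha)}\begin{pmatrix}{\rm Id}&0\\0&0\end{pmatrix},\qquad
k_-=\frac{(s-\zeta)^{\alpha-1}}{\Gamma(\alpha)}\begin{pmatrix}0&0\\0&{\rm Id}\end{pmatrix}.
\end{equation}
Since $\Gamma(\alpha)\ge1$, this is a kernel of order $\alpha$ with $C_0=1$.

\begin{lemma}\label{taylor}
Let $z$ satisfy \eqref{E}, and let $\Phi$ be analytic near $t_0\in[a,b]$. Then either $z(t)=(t-t_0)^n(c+o(1))$ for some integer $n\ge0$ and some $c\ne0$, or $z(t)=O(|t-t_0|^n)$ for every $n$.
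\end{lemma}
\begin{proof} See Appendix \ref{A1}. \end{proof}

In the second case we say that $z$ is \emph{flat} at $t_0$.

\subsection{Contours adapted to a polynomial}
Let $\omega(t)=\prod_{j=1}^n(t-t_j)$, where $n\ge2$ and the $t_j\in[a,b]$ need not be distinct. For a real $s$ which is not a root, put
\[
\sigma(s)=\frac{\omega'(s)}{\omega(s)}=\sum_j\frac1{s-t_j},\qquad S(s)=-\sigma'(s)=\sum_j\frac1{(s-t_j)^2}.
\]
We call $s$ \emph{diffuse} if each term of the last sum is at most $S(s)/3$.

We define a path $\gamma_s$ from $s$ to infinity in the upper half-plane, parametrized by $y>0$. If $s$ is diffuse and $|\sigma(s)|\ge\sqrt{S(s)}$, then
\[
\gamma_s(y)=s+\operatorname{sgn}(\sigma(s))\min\big(y,S(s)^{-1/2}\big)+iy .
\]
Otherwise $\gamma_s(y)=s+iy$. In the first case, the path starts by leaning towards the side where $|\omega|$ increases. Finally, put
\[
W(s)=\int_{\gamma_s}|\zeta-s|^{\beta-1}\Big|\frac{\omega(s)}{\omega(\zeta)}\Big|\,|d\zeta| .
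\]

\begin{lemma}\label{weight}
We have $|\omega(\zeta)|\ge|\omega(s)|$ on $\gamma_s$. Moreover, with $C$ depending only on $\beta$:
\begin{enumerate}
\item[(a)] if at least two of the $t_j$ lie within distance $R$ of $s$, then $W(s)\le CR^\beta$;
\item[(b)] if $s$ is diffuse, then $W(s)\le C\big(|\sigma(s)|+\sqrt{S(s)}\big)^{-\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{A2}. \end{proof}

In particular $W$ is bounded on $[a,b]$. If $\omega=(t-t_0)^n$ with $n\ge3$, then every $s\ne t_0$ is diffuse, and
\begin{equation}\label{onepoint}
\|W\|_\infty\le C\big((b-a)/n\big)^\beta .
\end{equation}

\subsection{The inequality}

\begin{proposition}\label{carleman}
There is an absolute constant $C_*$ with the following property. Let $k$ be a kernel of order $\beta$, let $G/\omega$ be measurable and bounded, and let $Y(t)=\int_a^bk(t,s)G(s)\,ds$. Then there is a polynomial $P$ of degree less than $n$ such that
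\[
\Big\|\frac{Y-P}{\omega}\Big\|_2\le C_*\Big\|\frac{WG}{\omega}\Big\|_2 .
\]
\end{proposition}

\begin{proof}
Fix $s\in(a,b)$ which is not a root. Let $\Gamma_s$ be the union of $\gamma_s$ and of its complex conjugate, oriented downwards. The region to the right of $\Gamma_s$ lies in $s+\Sigma$, and the region to its left lies in $s-\Sigma$. Apply Cauchy's formula to $k_+$ in the first region and to $k_-$ in the second. By \eqref{K1}, small arcs around $s$ and large arcs give no contribution in the limit. Hence, for real $t\ne s$,
\[
k(t,s)=\frac1{2\pi i}\int_{\Gamma_s}\frac{(k_+-k_-)(\zeta,s)}{\zeta-t}\,d\zeta .
\]
We insert the identity behind Hermite's interpolation formula,
\[
\frac1{\zeta-t}=\frac{\omega(\zeta)-\omega(t)}{\omega(\zeta)(\zeta-t)}+\frac{\omega(t)}{\omega(\zeta)(\zeta-t)} .
\]
The first term is a polynomial in $t$ of degree less than $n$, whose coefficients are $O(1/|\zeta|)$ at infinity. We obtain $k(t,s)=P_s(t)+\omega(t)\varrho(t,s)$, where $\deg P_s<n$ and
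\[
\varrho(t,s)=\frac1{2\pi i}\int_{\Gamma_s}\frac{(k_+-k_-)(\zeta,s)}{\omega(\zeta)(\zeta-t)}\,d\zeta .
\]
Since $\varrho$ is smooth in $t\ne s$, $P_s$ is the Hermite interpolant of $k(\cdot,s)$ at the roots of $\omega$. Its coefficients are therefore fixed linear combinations of the $\partial_t^lk(t_j,s)$, with $l$ less than the multiplicity of $t_j$. By \eqref{der} and $G=O(\omega)$, the polynomial $P=\int_a^bP_s\,G(s)\,ds$ is well defined, and
\[
\frac{Y(t)-P(t)}{\omega(t)}=\int_a^b\varrho(t,s)G(s)\,ds .
\]

Let $\varphi$ be a bounded vector-valued function on $[a,b]$, and set
\[
\varphi^*(s)=\sup\Big\{\Big|\int_a^b\frac{\varphi(t)}{\zeta-t}\,dt\Big|:\ \zeta\notin\R,\ |\operatorname{Re}\zeta-s|\le|\operatorname{Im}\zeta|\Big\}.
\]
The Cauchy integral maps $L^2(\R)$ boundedly into the Hardy space $H^2$ of each half-plane, and the nontangential maximal operator is bounded from $H^2$ to $L^2(\R)$, see \cite[Chapters II and III]{Ga}. Thus $\|\varphi^*\|_2\le C\|\varphi\|_2$ with an absolute constant. For vector-valued $\varphi$, this follows by summing the squares over the components.

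We may apply Fubini's theorem in $(t,\zeta,s)$. Indeed $\int_a^b|\zeta-t|^{-1}dt$ grows only logarithmically as $\operatorname{Im}\zeta\to0$, while $|\omega(s)/\omega(\zeta)|\le1$ on $\Gamma_s$ and $W$ is bounded. With \eqref{K2}, this gives
\[
\Big|\int_a^b\varphi\cdot\frac{Y-P}{\omega}\,dt\Big|\le\frac1\pi\int_a^b\varphi^*(s)\,W(s)\Big|\frac{G(s)}{\omega(s)}\Big|\,ds .
\]
We conclude by the Cauchy--Schwarz inequality and duality.
\end{proof}

\begin{corollary}\label{carl2}
Let $z$ satisfy \eqref{E}, with $z/\omega$ bounded. Assume that $\Phi$ is analytic near the roots of $\omega$, and let $\Pi$ be its Hermite interpolant at these roots. Then
\begin{equation}\label{C}
\Big\|\frac z\omega\Big\|_2\le\Big\|\frac{\Phi-\Pi}{\omega}\Big\|_2+C_*\Lambda\Big\|\frac{Wz}\omega\Big\|_2 .
\end{equation}
The first term on the right vanishes if $\Phi$ is constant.
\end{corollary}

\begin{proof}
With the notation of Proposition \ref{carleman}, $P+\Pi=z-(\Phi-\Pi)-(Y-P)$. Hence $(P+\Pi)/\omega$ belongs to $L^2(a,b)$. Since $\deg(P+\Pi)<n$, this forces $P+\Pi=0$.
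\end{proof}

\begin{corollary}[Strong unique continuation]\label{sucp}
Let $z$ satisfy \eqref{E}. If $\Phi$ is analytic near $t_0$ and $z$ is flat at $t_0$, then $z$ vanishes near $t_0$.
\end{corollary}

\begin{proof}
Choose $\rho,K>0$ such that $|\Phi|\le K$ on $[a,b]$, and such that $\Phi$ extends holomorphically from $[t_0-2\rho,t_0+2\rho]\cap[a,b]$ to the disc $|\zeta-t_0|\le2\rho$ with the same bound. Take $\omega=(t-t_0)^n$. Treating the cases $|t-t_0|\le\rho$ and $|t-t_0|>\rho$ separately, Cauchy's estimates give $|\Phi-\Pi|\le3K\rho^{-n}|\omega|$ on $[a,b]$. For large $n$, the last term of \eqref{C} can be absorbed thanks to \eqref{onepoint}. So $\|\rho^nz/\omega\|_2$ stays bounded as $n\to\infty$, and $z(t)=0$ for $|t-t_0|<\rho$.
\end{proof}

\section{Counting the zeros}\label{s4}

\begin{theorem}\label{count}
Let $k$ be a kernel of order $\beta$. Let $z\not\equiv0$ satisfy \eqref{E} with a constant $\Phi$, and let $\theta=\Lambda^{1/\beta}(b-a)$. Then assertions {\rm (i)} and {\rm (ii)} of Theorem \ref{main} hold for $z$, with a constant depending only on $\beta$.
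\end{theorem}

If $z=O(|t-t_0|^n)$ with $n\ge3$, then \eqref{C} and \eqref{onepoint} give $1\le C\Lambda((b-a)/n)^\beta$, that is, $n\le C\theta$. Together with Lemma \ref{taylor}, this proves (i). The zeros are thus isolated, and they form a finite family $\mathcal Z$ in which each of them is repeated according to its order. The rest of this section bounds the size of $\mathcal Z$.

\subsection{Normalization}
Let $\nu$ be a subfamily of $\mathcal Z$ with at least two elements. Let $\omega_\nu$ be the monic polynomial with these roots, let $\sigma_\nu,S_\nu,W_\nu$ be the associated functions, and put
\[
z_\nu=z/\omega_\nu,\qquad V_\nu=\sqrt2\,C_*\Lambda W_\nu .
\]
By \eqref{C}, $\|z_\nu\|_2^2\le\frac12\|V_\nu z_\nu\|_2^2$. The contribution of the set $\{V_\nu<1\}$ can be absorbed in the left-hand side. Hence the measure
\[
\mu_\nu(X)=\frac1{\|z_\nu\|_2^2}\int_{X\cap[a,b]\cap\{V_\nu\ge1\}}V_\nu^2|z_\nu|^2\,dt
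\]
satisfies
\begin{equation}\label{mass}
\mu_\nu(\R)\ge1 .
\end{equation}
With $\lambda=C\Lambda^{1/\beta}$ for a suitable $C=C(\beta)$, the two bounds of Lemma \ref{weight} read $V_\nu\le(\lambda R)^\beta$ and $V_\nu\le\lambda^\beta(|\sigma_\nu|+\sqrt{S_\nu})^{-\beta}$. We only use these bounds and \eqref{mass}. We may therefore take $\lambda(t-a)$ as a new time variable. The interval becomes $[0,T]$ with $T=C\theta$. Since $\beta<2$, at every point $s$ where $V_\nu(s)\ge1$ we have:
\begin{enumerate}
\item[(P1)] if two elements of $\nu$ lie within distance $R$ of $s$, then $R\ge1$ and $V_\nu(s)\le R^2$;
\item[(P2)] if $s$ is diffuse for $\omega_\nu$, then $|\sigma_\nu(s)|\le1$, $S_\nu(s)\le1$ and $V_\nu(s)\le1/S_\nu(s)$.
\end{enumerate}

Here is the idea of what follows. By \eqref{mass} and (P2), $z_\nu$ must have some of its mass near the critical points of $\omega_\nu$. If we add roots on one side of such a point, the mass of $z_\nu$ is attracted towards the new roots, whereas the critical point is pushed away from them. The mass can then only escape to the neighbourhood of other roots, where we repeat the argument at half the scale.

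\subsection{Distribution of the zeros among the scales}
Let $\eps=1/40$, and let $M$ be a large absolute constant which is a multiple of $8$. Let $j_*\ge0$ be the least integer such that $2^{j_*}>T$. Dyadic intervals are the intervals $[l2^j,(l+1)2^j)$.

We assign a \emph{level} to each element of $\mathcal Z$. Successively for $j=-3,-2,\dots,j_*$, and in each dyadic interval of length $2^j$, we give the level $j$ to $19M2^j$ elements which have no level yet, or to all of them if there are fewer. The remaining elements have level $\infty$. At most $19M2^{j_*}$ elements receive any given finite level. Moreover:
\begin{equation}\label{full}
\begin{array}{c}
\text{a dyadic interval of length $2^j$, $-3\le j\le j_*$, which contains an element}\\
\text{of level greater than $j$ contains $19M2^j$ elements of level $j$.}
\end{array}
\end{equation}
For an interval $I$, let $I^{(\kappa)}$ be the set of points at distance at most $\kappa|I|$ from $I$.

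\begin{lemma}\label{induction}
Let $I$ be a dyadic interval of length $r=2^j$, with $-4\le j\le j_*$. Let $\nu$ be a subfamily of $\mathcal Z$ whose elements all have level greater than $j$. Assume that $\nu$ has at least one element in $I$ and at least two in $I^{(10)}$. Then $\mu_\nu(I^{(1)})\le\eps$.
\end{lemma}

\begin{proof}
On $I^{(1)}$, property (P1) applies with $R=12r$. For $j=-4$ we have $R<1$, so that $\mu_\nu(I^{(1)})=0$. Let $j\ge-3$, assume that the lemma holds for $j-1$, and suppose that $\mu_\nu(I^{(1)})>\eps$. By (P1),
\begin{equation}\label{near}
\int_{I^{(1)}\cap[0,T]}|z_\nu|^2\,dt\ge\eps(12r)^{-4}\|z_\nu\|_2^2 .
\end{equation}
By \eqref{full}, $I$ contains $19$ disjoint groups of $Mr$ elements of level $j$. For $1\le i\le19$, let $\nu_i$ be $\nu$ together with the first $i$ groups. We abbreviate the subscript $\nu_i$ to $i$.

\smallskip
\emph{Step 1: $\mu_i(\R\setminus I^{(4)})\le1/2$ for every $i$.}
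Let $n=iMr$. The polynomial $\omega_i/\omega_\nu$ has modulus at most $(2r)^n$ on $I^{(1)}$. So \eqref{near} gives
\[
\|z_i\|_2^2\ge(2r)^{-2n}\eps(12r)^{-4}\|z_\nu\|_2^2 .
\]
At distance $D\ge4r$ from $I$, this polynomial has modulus at least $D^n$, and (P1) applies to $\nu_i$ with $R=2D$. The function $(2D)^4D^{-2n}$ is decreasing in $D$. Hence
\[
\mu_i(\R\setminus I^{(4)})\le\eps^{-1}(12r)^4(8r)^4\,4^{-Mr}.
\]
If $M$ is large enough, this is at most $1/2$ for all $r\ge1/8$.

\smallskip
Up to one point, $I^{(4)}$ is the union of $18$ dyadic intervals of length $r/2$. Let $J$ be one of them.

\smallskip
\emph{Step 2: $\mu_i(J)>\eps$ for at most one index $i$.}
Suppose that this holds for two indices $i<l$. Let $I'$ be $J$ or one of its two dyadic neighbours. Then $J\subset I'^{(1)}$ and $I\subset I'^{(10)}$, and all the elements of $\nu_l$ have level greater than $j-1$. By the induction hypothesis, $I'$ contains no element of $\nu_l$. Thus all the elements of $\nu_l$ are at distance at least $r/2$ from $J$. On the other hand, those which lie in $I$ are within distance $5r$ of every point of $J$. This has three consequences.
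\begin{itemize}
\item The values of $S_i$ at two points of $J$ differ by a factor at most $4$.
\item On $J$, each term of $S_l$ is at most $4/r^2$, while $S_l\ge S_i\ge M/(25r)$. For $M\ge2400$, every point of $J$ is diffuse for both $\omega_i$ and $\omega_l$.
\item The roots of $\Omega=\omega_l/\omega_i$ lie in $I$, so they all lie on the same side of $J$. By symmetry we may assume that it is the left side. Then $\Omega'/\Omega\ge M/5$ on $J$.
\end{itemize}
Take $x,x'\in J\cap[0,T]$ with $V_i(x)\ge1$ and $V_l(x')\ge1$, and put $\tau=S_i(x)$. By (P2),
\[
\tau\le1,\qquad V_i(x)V_l(x')\le\frac4{\tau^2},\qquad
\sigma_i(x)-\sigma_i(x')=\sigma_i(x)-\sigma_l(x')+\frac{\Omega'(x')}{\Omega(x')}\ge\frac M5-2\ge\frac M6 .
\]
Since $-4\tau\le\sigma_i'<0$ on $J$, it follows that $x'-x\ge M/(24\tau)$. Therefore
\[
|\Omega(x)/\Omega(x')|\le e^{-M^2/(120\tau)} .
\]
If $M$ is large enough, then $4\tau^{-2}e^{-M^2/(120\tau)}\le\eps$ for all $\tau\in(0,1]$. Using $z_i=\Omega z_l$, we obtain
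\[
V_i(x)|z_i(x)|\cdot V_l(x')|z_l(x')|\le\eps\,|z_l(x)|\,|z_i(x')| .
\]
Squaring and integrating over all such pairs $(x,x')$ gives $\mu_i(J)\mu_l(J)\le\eps^2$, which is a contradiction.

\smallskip
\emph{Step 3.} There are $19$ indices and $18$ intervals. By Step 2, some index $i$ satisfies $\mu_i(J)\le\eps$ for all these intervals $J$. By Step 1, $\mu_i(\R)\le18\eps+1/2<1$. This contradicts \eqref{mass}.
\end{proof}

\subsection{End of the proof of Theorem \ref{count}}
Suppose that two elements of $\mathcal Z$ have level $\infty$, and let $\nu$ consist of these two. Lemma \ref{induction} with $I=[0,2^{j_*})$ gives $\mu_\nu(\R)\le\eps$, which contradicts \eqref{mass}. Consequently
\[
\#\mathcal Z\le1+19M2^{j_*}(j_*+4)\le C(1+\theta)\log(2+\theta),
\]
and the theorem is proved. \qed

\section{Application to fractional systems}\label{s5}

\subsection{Proof of Theorem \ref{main}}
Assertions (i) and (ii) are Theorem \ref{count} for the kernel \eqref{kH}. Let us prove (iii). By scaling, we may assume that $b-a=1$, so that $\Lambda=\theta^\alpha$, and that $\|z\|_\infty=1$. Write $J=[t_0-\rho,t_0+\rho]$, $J^c=[a,b]\setminus J$ and $\eta=\max_J|z|\le1$. Let $K=C(1+\Lambda)$, with $C=C(\alpha)$ large enough. The function
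\[
\tilde z(t)=\Phi+\int_{J^c}k(t,s)G(s)\,ds
\]
satisfies $|z-\tilde z|\le K\eta$ on $[a,b]$ and $|\tilde z|\le K\eta$ on $J$. Its restriction to $J$ extends holomorphically to the disc $|\zeta-t_0|<\rho$. This extension is bounded by $K$, by \eqref{K1} and because $|\Phi|\le1+C\Lambda$. The two-constants theorem in each half-disc bounds it by $K\eta^{\kappa}$ for $|\zeta-t_0|\le\rho/2$, with an absolute $\kappa\in(0,1)$.

Let $\omega=(t-t_0)^n$, and let $Q$ be the Taylor polynomial of $\tilde z$ at $t_0$ of degree less than $n$. Cauchy's estimates give
\[
|Q/\omega|\le nK\eta^\kappa(2/\rho)^n\quad\text{on }J^c .
\]
Apply Proposition \ref{carleman} to $G\mathbf 1_{J^c}$. The polynomial $\Phi+P$ must equal $Q$, since $(\tilde z-\Phi-P)/\omega$ is square integrable. By \eqref{onepoint}, we can choose $n\le C(1+\theta)$ so that
\[
\|(\tilde z-Q)/\omega\|_2\le\tfrac12\|z/\omega\|_{L^2(J^c)} .
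\]
It follows that $\|z/\omega\|_{L^2(J^c)}\le4nK\eta^\kappa(2/\rho)^n$. Since $|\omega|\le1$, we get $\|z\|_2\le5nK\eta^\kappa(2/\rho)^n$.

Finally, $z$ is $\alpha$-H\"older with constant $K$ and $\|z\|_\infty=1$, so that $\|z\|_2\ge cK^{-1/(2\alpha)}$ with $c=c(\alpha)>0$. As $\rho\le1/2$, these two estimates give $1\le\rho^{-C(1+\theta)}\eta$. This is (iii). \qed

\subsection{Proof of Corollary \ref{CL}}
(a) Otherwise there are $z_l\in\Sa$ with $\|z_l\|_\infty=1$ and $z_l(t_i)\to0$ for every $i$. They are uniformly H\"older continuous. Along a subsequence, $z_l\to z$ uniformly and the associated $G_l$ converge weakly-$*$ to some $G$, with $|G|\le\Lambda|z|$. Then $z\in\Sa$ has norm $1$ and has $N$ zeros. This contradicts Theorem \ref{main}.

(b) Let $(q_i,u_i,p_i)$, $i=1,2$, be the two extremals, and let $z=(q_1-q_2,p_1-p_2)$. For some $c>0$, omitting the variable $t$,
\begin{align*}
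c|u_1-u_2|^2&\le\big(\partial_vH(q_1,u_1,p_1)-\partial_vH(q_1,u_2,p_1)\big)\cdot(u_1-u_2)\\
&=\big(\partial_vH(q_2,u_2,p_2)-\partial_vH(q_1,u_2,p_1)\big)\cdot(u_1-u_2).
\end{align*}
Hence $|u_1-u_2|\le C|z|$, and in particular $z\not\equiv0$. Since $H$ is of class $C^2$, $z$ belongs to $\Sa$ for some $\Lambda$, and Theorem \ref{main} applies. \qed

\subsection{Proof of Theorem \ref{EL}}
We may take $a=0$. We have $q_1-q_2=\IM\IP h$, with $|h|\le\Lambda|q_1-q_2|$. Since $\IP h$ is continuous, $z(t)=t^{-\alpha}(q_1-q_2)(t)$ extends continuously to $[0,b]$. It satisfies \eqref{E} with $\Phi=0$, $G(s)=s^{-\alpha}h(s)$ and
\[
k(t,s)=\frac{s^\alpha t^{-\alpha}}{\Gamma(\alpha)^2}\int_0^{\min(s,t)}(t-r)^{\alpha-1}(s-r)^{\alpha-1}\,dr ,
\]
extended by continuity to $t=0$. The two holomorphic extensions are
\begin{align*}
k_+(\zeta,s)&=\frac{s^\alpha\zeta^{-\alpha}}{\Gamma(\alpha)^2}\int_0^s(\zeta-r)^{\alpha-1}(s-r)^{\alpha-1}\,dr,\\
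k_-(\zeta,s)&=\frac{s^\alpha}{\Gamma(\alpha)^2}\int_0^1(1-\tau)^{\alpha-1}(s-\tau\zeta)^{\alpha-1}\,d\tau .
\end{align*}
For $w\in\Sigma$ and $x\ge0$, we have $|w+x|\ge\max(|w|,x)/\sqrt2$. Hence $|\zeta|\ge s/\sqrt2$ and $|\zeta-r|\ge|\zeta-s|/\sqrt2$ on $s+\Sigma$, for $0\le r\le s$. Likewise $|s-\tau\zeta|\ge\tau|s-\zeta|/\sqrt2$ on $s-\Sigma$. Thus $|k_\pm|\le Cs^\alpha|\zeta-s|^{\alpha-1}$, which gives \eqref{K1}.

For $\zeta\notin\R$, the substitution $r=\tau\zeta$ shows that $k_-$ is given by the same formula as $k_+$, with the segment $[0,\zeta]$ in place of $[0,s]$. By Cauchy's theorem in the triangle with vertices $0,s,\zeta$, the difference $k_+-k_-$ is given by this formula on the segment $[\zeta,s]$. This is a Beta integral. On $(s+\Sigma)\cap(s-\Sigma)$, we find
\[
|k_+-k_-|=\frac{|s/\zeta|^\alpha}{\Gamma(2\alpha)}|\zeta-s|^{2\alpha-1}\le2|\zeta-s|^{2\alpha-1}.
\]
So $k/2$ is a kernel of order $2\alpha$. We conclude by Theorem \ref{count}, with $2\Lambda$ in place of $\Lambda$. \qed

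\subsection{Proof of Corollary \ref{adjoint}}
The last term of \eqref{mayer} is $O((b-t)^{2\alpha-1})$. Hence $p$ has no zero in some interval $[b',b)$ with $b'>a$. On $[a,b']$, it satisfies \eqref{E} with the kernel of $\IP$ and with
\[
\Phi(t)=\frac1{\Gamma(\alpha)}\Big((b-t)^{\alpha-1}\xi+\int_{b'}^b(s-t)^{\alpha-1}B(s)^Tp(s)\,ds\Big),
\]
which is analytic on $[a,b')$. The set of points of $[a,b']$ where $p$ is flat is open by Corollary \ref{sucp}. It is closed, because a non-isolated zero is flat by Lemma \ref{taylor}. It does not contain $b'$, so it is empty. All the zeros are therefore isolated, and they are finite in number. \qed

\section{A linear-quadratic example}\label{s6}

In this section we prove Theorem \ref{sharp}. We take $[a,b]=[-6,0]$ and $A=0$, and we identify $\R^3$ with $\R\times\C$. The positive constants $c,C,\delta,\kappa$ depend only on $\alpha$.

\subsection{The problem and two optimal controls}
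Fix smooth, nonnegative, nonzero functions $\chi$ and $h$, compactly supported in $(-6,-\frac{11}2)$ and in $(-\frac{11}2,-5)$ respectively. Put
\[
p_0=\IP h,\qquad y_0=\IM(\chi^2p_0).
\]
Both functions are smooth. The first is positive on the support of $\chi$ and vanishes on $[-5,0]$. The second is positive on $[-\frac{11}2,0]$. Let $B(t)$ be a smooth matrix which vanishes on $[-6,-5]$, to be chosen below, and let
\[
f(x,v,t)=B(t)x+\chi(t)v\,e_1,\qquad L(x,v,t)=\frac{v^2}2-\frac{h(t)}{2y_0(t)}\,x_1^2 ,
\]
where $h/y_0$ is taken to be zero outside the support of $h$.

For any control $u$, the state on $[-6,-5]$ is $\IM(\chi u)e_1$. By the Cauchy--Schwarz inequality, $(\IM(\chi u))^2\le y_0\,\IM(\mathbf 1_{\chi>0}u^2/p_0)$. Therefore
\[
\int_a^b\frac h{y_0}\big(\IM(\chi u)\big)^2dt\le\int_{\{\chi>0\}}\IP h\;\frac{u^2}{p_0}\,dt\le\int_a^bu^2\,dt .
\]
So the cost is nonnegative. It vanishes for $u=0$, and also for $u=\chi p_0$, since $\int hy_0=\int\chi^2p_0^2$. These two controls are optimal. Their extremals are $0$ and $(q,\chi p_0,-p_0e_1)$, where
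\begin{equation}\label{state}
\cDM q=Bq+\chi^2p_0e_1,\qquad q(-6)=0 .
\end{equation}
Indeed $B^Tp_0e_1=0$, so the adjoint equation reduces to $\DP p_0=h$. The corresponding system \eqref{S} has Lipschitz constant at most $\|B\|_\infty+C$. It remains to choose $B$ with $\|B\|_\infty\le Cn^\alpha$, so that $q$ has the required zeros.

\subsection{Construction of the state}

\begin{lemma}\label{moments}
For every $l\ge1$, there is an $l$-dimensional space $\mathcal E_l$ of smooth real functions supported in $[-3,-2]$ with the following property. The map which sends $g\in\mathcal E_l$ to the first $l$ Taylor coefficients $c_0,\dots,c_{l-1}$ of $\IM g$ at $0$ is bijective, and $\|g\|_\infty\le C^l\max_j|c_j|$.
\end{lemma}
\begin{proof} See Appendix \ref{A3}. \end{proof}

The restriction of $y_0$ to $[-1,0]$ extends holomorphically near the closed unit disc. By Lemma \ref{moments}, there is $g_1\in\mathcal E_{2n}$ with $\|g_1\|_\infty\le C^n$ such that
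\[
y_1:=y_0+\IM g_1=t^n+O(t^{2n}).
\]
The extension of $y_1$ is bounded by $C^n$ on the unit disc, so $|y_1-t^n|\le C^n|t|^{2n}$ there. Hence $|y_1|\ge|t|^n/2$ on $[-4\delta,0]$, for some $\delta\in(0,1/4)$. Put $J_l=[-5+l\delta,-l\delta]$ for $1\le l\le4$. Since $y_1=y_0$ on $[-5,-3]$, we have
\begin{equation}\label{rim}
|y_1|\ge c^n\quad\text{on }J_1\setminus J_4 .
\end{equation}

The second component will be an oscillating packet which dominates $g_1$. Let $N=Kn$, where $K\geq 2$ is a large integer, and let
\[
\varphi(\zeta)=\Big(\frac{R}{\zeta+\frac52+i}\Big)^N,
\]
where $R>0$ is chosen so that $|\varphi|=1$ at the endpoints of $J_3$. There is $\kappa>0$ such that, with $\eta=e^{-\kappa N}$,
\begin{equation}\label{packet}
|\varphi|\ge\frac1\eta\ \text{ on }J_4,\qquad
|\varphi(\zeta)|\le\frac{C\eta}{1+|\zeta|^2}\ \text{ if }\operatorname{Im}\zeta\ge0\text{ and }\operatorname{Re}\zeta\notin\operatorname{int}J_2 .
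\end{equation}
For real $t$, Euler's Beta integral gives
\[
\Big|\frac1{\Gamma(\alpha)}\int_{-\infty}^t(t-s)^{\alpha-1}\varphi(s)\,ds\Big|
=\frac{\Gamma(N-\alpha)}{\Gamma(N)}\,\big|t+\tfrac52+i\big|^\alpha|\varphi(t)|\ge N^{-\alpha}|\varphi(t)| .
\]
Let $0\le\vartheta\le1$ be smooth, equal to $1$ on $J_2$ and supported in the interior of $J_1$. By \eqref{packet}, $|\IM(\vartheta\varphi)|\ge N^{-\alpha}|\varphi|-C\eta$ on $[-6,0]$.

Moreover, the holomorphic extension of $\IM(\vartheta\varphi)$ to the disc $|t|\le\delta/2$ is bounded by $C\eta$. To see this, replace the integral over $J_2$ by the integrals over the two vertical half-lines above its endpoints, and use \eqref{packet}. By Lemma \ref{moments}, there is $g_3\in\mathcal E_n+i\mathcal E_n$ with $\|g_3\|_\infty\le C^n\eta$ such that $g_2=\vartheta\varphi+g_3$ and $y_2=\IM g_2$ satisfy
\begin{equation}\label{y2}
y_2=O(t^n)\ \text{ at }0,\qquad |y_2|\ge N^{-\alpha}|\varphi|-C^n\eta .
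\end{equation}

\subsection{Conclusion}
The constants above do not depend on $K$ or $n$. We now fix $K$ large enough, depending only on $\alpha$. On $J_4$, \eqref{packet} and \eqref{y2} then give
\[
|g_1|+|g_2|\le2|\varphi|\le4N^\alpha|y_2| .
\]
On $J_1\setminus J_4$ we have $g_1=g_3=0$, and \eqref{rim} and \eqref{y2} give
\[
|g_2|\le|\varphi|\le N^\alpha(|y_1|+|y_2|).
\]
Thus $q=(y_1,y_2)$ does not vanish on $J_1$. The function $g=(g_1,g_2)$ is supported in the interior of $J_1$ and satisfies $|g|\le4N^\alpha|q|$. Define $B=gq^T/|q|^2$ on $J_1$, and $B=0$ elsewhere. This matrix is smooth, $\|B\|_\infty\le4(Kn)^\alpha$, and $q$ solves \eqref{state}. Since $p_0$ vanishes near $0$, the two extremals have a contact of order exactly $n$ at $t=0$.

For the last assertion, let distinct points $t_1,\dots,t_n<0$ tend to $0$. The divided differences $q[t_1,\dots,t_j]$, $1\le j\le n$, tend to zero. The map which sends $\tilde g\in\mathcal E_n$ to the same divided differences of $\IM\tilde g$ tends to the bijection of Lemma \ref{moments}. So we can make $q$ vanish at $t_1,\dots,t_n$ by adding arbitrarily small elements of $\mathcal E_n$ to the three real components of $g$. Since $|q|$ is bounded below on $J_1$, the bound $|g|\le5N^\alpha|q|$ holds after this change, and we define $B$ as before. \qed

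\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Lemma \ref{taylor}}\label{A1}
We may take $t_0=0$. Assume that $z(s)=O(|s|^\gamma)$, where $\gamma\ge0$ and $\gamma+\alpha$ is not an integer. This holds for $\gamma=0$. Let $l=\lfloor\gamma+\alpha\rfloor$. By \eqref{der}, the integrals $c_j=\int_a^b\partial_t^jk(0,s)G(s)\,ds$ converge absolutely for $j\le l$, and
\[
z(t)-\Phi(t)-\sum_{j\le l}c_j\frac{t^j}{j!}=\int_a^b\Big(k(t,s)-\sum_{j\le l}\partial_t^jk(0,s)\frac{t^j}{j!}\Big)G(s)\,ds .
\]
On $\{|s|\le2|t|\}$, each term contributes $O(|t|^{\gamma+\alpha})$. On $\{|s|>2|t|\}$, Taylor's formula bounds the integrand by $C|t|^{l+1}|s|^{\gamma+\alpha-l-2}$. The exponent of $|s|$ is less than $-1$, so this part is also $O(|t|^{\gamma+\alpha})$.

Hence $z=Q+O(|t|^{\gamma+\alpha})$ for a polynomial $Q$ of degree at most $l$. If $Q\ne0$, its lowest term gives the first alternative. If $Q=0$, we repeat the argument with an admissible exponent in $[\gamma+\alpha/2,\gamma+\alpha]$. If the process never stops, then $z$ is flat at $0$. \qed

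\subsection{Proof of Lemma \ref{weight}}\label{A2}
Put $a_j=1/(s-t_j)$, and write $\sigma,S$ for $\sigma(s),S(s)$. If $s$ is diffuse, the numbers $a_j^2$ can be split into two groups, each with sum at least $S/3$. Hence
\begin{equation}\label{split}
\prod_j(1+xa_j^2)\ge(1+xS/3)^2\qquad(x\ge0).
\end{equation}

Suppose first that $\gamma_s$ is vertical. Then $|\omega(s+iy)/\omega(s)|^2=\prod_j(1+y^2a_j^2)\ge1$. So $|\omega(s)/\omega(s+iy)|$ is at most $(1+y^2/R^2)^{-1}$ in case (a), and at most $(1+y^2S/3)^{-1}$ in case (b). In the latter case $|\sigma|<\sqrt S$. Since $0<\beta<2$, both bounds follow by integration.

Suppose now that $s$ is diffuse and $|\sigma|\ge\sqrt S$, and let $\rho=S^{-1/2}$. For all real $x$,
\[
\log(1+2x+2x^2)\ge2x-x^2/2 .
\]
Indeed, the derivative of $\log(1+2x+2x^2)-2x$ is $-4x^2/(1+2x+2x^2)$, which is nonpositive everywhere and at least $-x$ for $x>0$. We apply this with $x=\operatorname{sgn}(\sigma)ya_j$ and sum over $j$. For $y\le\rho$, we get
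\[
\log\Big|\frac{\omega(\gamma_s(y))}{\omega(s)}\Big|\ge|\sigma|y-\frac{Sy^2}4\ge\frac{|\sigma|y}2 .
\]
For $y\ge\rho$, we use $\rho|a_j|\le1$ and \eqref{split}:
\[
\Big|\frac{\omega(\gamma_s(y))}{\omega(\gamma_s(\rho))}\Big|\ge\prod_j\Big(1+\frac{(y^2-\rho^2)a_j^2}5\Big)^{1/2}
\ge1+\frac{y^2-\rho^2}{15\rho^2}\ge\max\Big(1,\frac{y^2}{15\rho^2}\Big).
\]
Thus $|\omega|\ge|\omega(s)|$ along the path, and
\[
W(s)\le C|\sigma|^{-\beta}+C\rho^\beta e^{-|\sigma|\rho/2}\le C|\sigma|^{-\beta}.
\]
This proves (b). It also proves (a), because in that case $|\sigma|\ge\sqrt S\ge1/R$. \qed

\subsection{Proof of Lemma \ref{moments}}\label{A3}
Fix a smooth, nonnegative, nonzero function $\psi$ supported in $[-3,-2]$. Let $\mathcal E_l$ consist of the functions $g(s)=\psi(s)|s|^{1-\alpha}Q(1/|s|)$, where $Q$ is a real polynomial of degree less than $l$. Then
\[
c_j=\frac1{\Gamma(\alpha)}\binom{\alpha-1}j\int\psi(s)\,|s|^{-j}\,Q(1/|s|)\,ds,\qquad
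\Big|\binom{\alpha-1}j\Big|\ge(1-\alpha)^j .
\]
Expanding $Q$ in Legendre polynomials shows that its coefficients are at most $C^l$ times its $L^2$ norm on any fixed interval. Hence the Gram matrix $\big(\int\psi(s)|s|^{-i-j}ds\big)_{0\le i,j<l}$ has an inverse of norm at most $C^l$. The lemma follows. \qed

\end{document}
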